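\documentclass[final]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{theoremA*}{Theorem A}
\newtheorem*{theoremB*}{Theorem B}
\newtheorem*{corollaryC*}{Corollary C}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\vp}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\begin{frontmatter}

\title{A shorter proof of Pinelis's concentration bounds for sums of
independent sub-exponential random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bernstein-type bounds of Pinelis for sums of independent zero-mean
sub-exponential random variables are derived, with the same constants and for
every threshold level, from one comparison of power series and Markov's
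inequality. Starting the series one term later gives the optimality property
of the bounds.
\end{abstract}

\begin{keyword}
Bernstein's inequality \sep Orlicz norms \sep sub-exponential random variables
\sep power series

\MSC[2010] 60E15
\end{keyword}

\end{frontmatter}

\section{The bounds of Pinelis and their original proof: Review}\label{review}

Bernstein's inequality for sub-exponential summands is often stated in terms
of Orlicz norms, with an unspecified constant; see e.g.\
\cite[Theorem~2.8.1]{versh}. Pinelis \cite{pin22} obtained a sharper, explicit
version by changing the norm. We first recall his definitions and results.

For $u\ge0$, put
\begin{equation*}
	\psi(u):=e^u-1-u=\sum_{k\ge2}\frac{u^k}{k!};
\end{equation*}
this is the function $\psi_{11}$ of \cite{pin22}. Given a real $\vp>0$, called
the threshold level, and a real-valued random variable (r.v.) $X$, put
\begin{equation*}
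	\|X\|_\vp:=\inf\{b>0\colon\E\psi(|X|/b)\le\vp\}.
\end{equation*}
The r.v.\ $X$ is sub-exponential if $\|X\|_\vp<\infty$; this property does not
depend on $\vp$. Since $\psi$ is increasing, the definition says that, for any
real $a\ge\|X\|_\vp$,
\begin{equation}\label{eq:def}
	\E\psi(s|X|)\le\vp\quad\text{whenever}\quad 0<s<1/a,
\end{equation}
where $1/0:=\infty$. Nothing else about the norm is needed to prove the three
statements below.

The main result of \cite{pin22} is Theorem~2.$\vp$ there, whose case $\vp=1$
is Theorem~2 there.

\begin{theoremA*}
Let $X_1,\dots,X_n$ be independent zero-mean sub-exponential r.v.'s with sum
$S_n$. Take any $\vp>0$ and any real numbers $a_i\ge\|X_i\|_\vp$, not all
zero, and put
\begin{equation*}
	B^2:=\vp\sum_{i=1}^n a_i^2,\qquad M:=\max_{1\le i\le n}a_i.
\end{equation*}
Then, for every real $x\ge0$,
\begin{align}
	\P(S_n\ge x)&\le
	\begin{cases}
	\exp\Big(-\dfrac{x^2}{4B^2}\Big) & \text{if } x\le 2B^2/M,\\[8pt]
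	\exp\Big(-\dfrac xM+\dfrac{B^2}{M^2}\Big) & \text{if } x\ge 2B^2/M
	\end{cases}\label{eq:A1}\\
	&\le\exp\Big(-\min\Big(\frac{x^2}{4B^2},\frac x{2M}\Big)\Big).
	\label{eq:A2}
\end{align}
\end{theoremA*}

Two choices of the $a_i$ are considered in \cite{pin22}. One is
$a_i=\|X_i\|_\vp$. The other is the norm defined in the same way by the usual
Orlicz function $\psi_1(u):=e^u-1$, which is allowed because $\psi\le\psi_1$.
The same two choices of $a$ in the next statement give Theorems~1 and 1.$\vp$
of \cite{pin22}.

\begin{theoremB*}
If $\E X=0$ and $\|X\|_\vp\le a<\infty$, then
\begin{equation}\label{eq:B}
	\E e^{hX}\le1+\vp a^2h^2\le\exp(\vp a^2h^2)
\end{equation}
for every real $h$ with $|h|a\le1$.
\end{theoremB*}

The optimality property is \cite[Corollary~1]{pin22}:

\begin{corollaryC*}
Let $X_1,X_2,\dots$ be independent identically distributed (i.i.d.) zero-mean
sub-exponential r.v.'s with $\sigma^2:=\E X_1^2>0$. Then, as $0\le x/n\to0$,
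\begin{equation*}
	\P(S_n\ge x)\le\exp\Big(-\frac{x^2}{(2+o(1))\,n\sigma^2}\Big).
\end{equation*}
\end{corollaryC*}

The proof of Theorem~A in \cite{pin22}, the only one we know of, has the
following steps:
\begin{enumerate}
	\item[1)] Fatou's lemma shows that the infimum defining the norm is
	attained if it is positive and finite.
	\item[2)] A lemma states that $e^{\la y}-1-\la y\le\la^2\psi(|y|)$ for
	$|\la|\le1$ and real $y$. It is proved by differentiating the difference of
	the two sides twice and using convexity.
	\item[3)] The case of zero norm is set aside, and the lemma is applied to
	$X$ divided by its norm. Together with 1), this gives Theorem~B.
	\item[4)] Markov's inequality is applied to $e^{hS_n}$, and the result is
	minimized in $h$.
\end{enumerate}
For Corollary~C, the asymptotic behavior of $\|X\|_\vp$ as $\vp\downarrow0$ is
then found by dominated convergence, and $\vp$ is chosen to depend on $x/n$.

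Power series are deliberately avoided in steps 1)--4). The series argument in
\cite[Section~1]{pin22} bounds each moment of $X$ separately and then sums a
geometric series, which costs a factor $1/(1-a|h|)$. This loss disappears if
the series is estimated as a whole, and steps 1)--3) then reduce to one line.

\section{A shorter proof: comparing two power series}\label{proof}

\begin{proof}[Proof of Theorem~A]
If $\E X=0$, $\|X\|_\vp\le a<\infty$, and $0<|h|\le s<1/a$, then
\begin{equation}\label{eq:key}
	\frac{\E e^{hX}-1}{h^2}
	=\E\sum_{k\ge2}\frac{h^{k-2}X^k}{k!}
	\le\E\sum_{k\ge2}\frac{s^{k-2}|X|^k}{k!}
	=\frac{\E\psi(s|X|)}{s^2}\le\frac\vp{s^2}.
\end{equation}
Letting $s\uparrow1/a$ gives \eqref{eq:B} for $0<|h|<1/a$. Hence, by Markov's
inequality and independence, for $0<h<1/M$,
\begin{equation}\label{eq:markov}
	\P(S_n\ge x)\le e^{-hx}\prod_{i=1}^n\E e^{hX_i}\le\exp(-hx+h^2B^2).
\end{equation}
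Let $h$ tend to $h_*:=\min\big(x/(2B^2),1/M\big)$. The last expression in
\eqref{eq:markov} tends to the bound in \eqref{eq:A1}. Since $h_*B^2\le x/2$,
that bound is at most $e^{-h_*x/2}$, which is the bound in \eqref{eq:A2}.
\end{proof}

\begin{remark}
In \eqref{eq:key}, the first series is dominated in absolute value by the
second, which is integrable by \eqref{eq:def}. The sums stay inside the
expectations, and the two limits are taken only in the elementary expressions
$\vp/s^2$ and $\exp(-hx+h^2B^2)$. So no convergence theorem for integrals is
used. The case $a=0$ is included: then $s\uparrow\infty$.
\end{remark}

\begin{proof}[Proof of Theorem~B]
The case $0<|h|<1/a$ was proved above, and the case $h=0$ is trivial. If
$|h|a=1$, apply \eqref{eq:B} with $rh$ in place of $h$, let $r\uparrow1$, and
use Fatou's lemma.
\end{proof}

The ingredients of this proof are classical. The use of exponential moments as
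in \eqref{eq:markov}, and their expansion into power series, go back to
Bernstein; see \cite{bennett} and \cite[Theorem~2.10]{BLM}. The comparison in
\eqref{eq:key} expresses the monotonicity of $\psi(u)/u^2$, familiar from
proofs of Bennett's inequality. It is written out in series form, for
instance, by Leskel\"a and V\"alimaa \cite[proof of Proposition~5.1(ii)]{LV}.
The quantity $2s^{-2}\E\psi(s|X|)$ is the square of the so-called Bernstein
``norm'' of empirical process theory \cite{vdVW,vdG}, where it is used to
verify Bernstein's moment condition. Approaching an Orlicz norm from above is
also a standard device; see e.g.\ \cite[proof of Lemma~1]{vdGL}.

\section{Another simplification: the optimality property at a fixed threshold
level}\label{opt}

Corollary~C does not require $\vp$ to vary. It is enough to keep the term with
$k=2$ in \eqref{eq:key} as it is and to compare the remaining terms. This also
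makes the $o(1)$ explicit.

\begin{proposition}\label{prop:1}
In the setting of Corollary~C, fix any $\vp>0$ and any real
$a\ge\|X_1\|_\vp$. Then, for $0\le x<n\sigma^2/a$,
\begin{equation*}
	\P(S_n\ge x)\le\exp\Big(-\frac{(1-\delta)x^2}{2n\sigma^2}\Big),
	\quad\text{where}\quad\delta:=\frac{2\vp a^3}{\sigma^4}\,\frac xn.
\end{equation*}
\end{proposition}

\begin{proof}
We may assume that $x>0$. Put $h:=x/(n\sigma^2)$, so that $0<h<1/a$. For
$h\le s<1/a$,
\begin{equation*}
	\frac{\E e^{hX_1}-1-h^2\sigma^2/2}{h^3}
	=\E\sum_{k\ge3}\frac{h^{k-3}X_1^k}{k!}
	\le\frac{\E\psi(s|X_1|)}{s^3}\le\frac\vp{s^3}.
\end{equation*}
Letting $s\uparrow1/a$, we get
$\E e^{hX_1}\le\exp(h^2\sigma^2/2+\vp a^3h^3)$. By Markov's inequality and
independence,
\begin{equation*}
	\P(S_n\ge x)\le\exp\Big(-hx+\frac{nh^2\sigma^2}2+n\vp a^3h^3\Big)
	=\exp\Big(-\frac{(1-\delta)x^2}{2n\sigma^2}\Big).\qedhere
\end{equation*}
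\end{proof}

Corollary~C follows, since $\delta\to0$ as $x/n\to0$. One may even take
$\vp=1$ and let $a$ be the usual $\psi_1$-norm of $X_1$. Estimates of this
kind also follow from the classical Bernstein inequality, so the point of
Proposition~\ref{prop:1} is only the brevity of its proof.

The same comparison shows what is gained by varying $\vp$.

\begin{remark}\label{rem:ep}
In the setting of Corollary~C, let $Q_\vp(x)$ be the bound in \eqref{eq:A1}
with $a_i=\|X_1\|_\vp$ for all $i$. Then, for $x\ge0$,
\begin{equation}\label{eq:inf}
	\inf_{\vp>0}Q_\vp(x)=\inf_{h>0}\exp\big(-hx+n\E\psi(h|X_1|)\big).
\end{equation}
Indeed, $Q_\vp(x)$ is the minimum of $\exp(-hx+h^2B^2)$ over $h\in[0,1/M]$,
and hence its infimum over $h\in(0,1/M)$. For $h\in(0,1/M)$, the inequalities
in \eqref{eq:key}, with $|X_1|$ in place of $X$ in the first series, give
$n\E\psi(h|X_1|)\le h^2B^2$. This proves the inequality ``$\ge$'' in
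\eqref{eq:inf}. Conversely, take any $h>0$ for which
$\vp:=\E\psi(h|X_1|)$ is finite. Then $\vp>0$ and $M=\|X_1\|_\vp\le1/h$, so
that $h^2B^2\le n\vp$ and $Q_\vp(x)\le\exp(-hx+n\vp)$. This proves ``$\le$''.

Thus, for i.i.d.\ summands, optimizing the threshold level amounts to
optimizing $h$ in a classical exponential bound; cf.\ \cite{bennett,pin-sakh}.
\end{remark}

\section{Comparison of the proofs}\label{compare}

Table~\ref{tab} lists what the two derivations use.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{0.27\textwidth}p{0.32\textwidth}p{0.29\textwidth}}
\hline
 & In \cite{pin22} & Here\\
\hline
Key estimate & separate lemma, by second derivatives and convexity
 & $h^{k-2}X^k\le s^{k-2}|X|^k$\\[3pt]
Attainment of the norm & by Fatou's lemma & not used\\[3pt]
Division by the norm & used, with zero norm set aside & not used\\[3pt]
Markov's inequality & used & used in the same way\\[3pt]
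Corollary~C & asymptotics of $\|X\|_\vp$, and $\vp$ depending on $x/n$
 & same series from $k=3$, with $\vp$ fixed\\
\hline
\end{tabular}
\caption{Ingredients of the proofs of Theorem~A and Corollary~C.}
\label{tab}
\end{table}

The first inequality in \eqref{eq:key} is an integrated form of the lemma in
step 2), and one could shorten the original proof by proving that lemma with
series. Doing only that would leave steps 1) and 3) in place. They disappear
here because $s$ is kept free until the last moment.

The gain is modest, since the original proof is itself short. Both proofs
belong to the exponential-moment method, and we claim no new method or new
elementary inequality. Fatou's lemma is still used once, for the endpoint
$|h|a=1$ in Theorem~B, on which neither Theorem~A nor Corollary~C depends.

\section{Conclusion}\label{conclusion}

To summarize:
\begin{itemize}
	\item The main theorem of \cite{pin22} follows, for all threshold levels
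	and for both Orlicz functions, from the two displays \eqref{eq:key} and
	\eqref{eq:markov}. No auxiliary lemma, differentiation, or convergence
	theorem is needed.
	\item The optimality property follows from the same comparison, started at
	the cubic term, at any fixed threshold level and with an explicit
	remainder.
	\item For i.i.d.\ summands, the best bound over all threshold levels is
	the one in \eqref{eq:inf}.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{bennett}
G.~Bennett, \emph{Probability inequalities for the sum of independent random
variables}, J. Amer. Statist. Assoc. \textbf{57} (1962), 33--45.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities: A
nonasymptotic theory of independence}, Oxford University Press, Oxford, 2013.

\bibitem{LV}
L.~Leskel\"a and I.~V\"alimaa, \emph{Sub-Poisson distributions: Concentration
inequalities, optimal variance proxies, and closure properties}, Sankhya A
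(2026), arXiv:2508.12103.

\bibitem{pin22}
I.~Pinelis, \emph{Improved concentration bounds for sums of independent
sub-exponential random variables}, arXiv:2208.06037, 2022.

\bibitem{pin-sakh}
I.~F. Pinelis and A.~I. Sakhanenko, \emph{Remarks on inequalities for the
probabilities of large deviations}, Theory Probab. Appl. \textbf{30} (1986),
no.~1, 143--148.

\bibitem{vdG}
S.~van de Geer, \emph{Empirical processes in M-estimation}, Cambridge
University Press, Cambridge, 2000.

\bibitem{vdGL}
S.~van de Geer and J.~Lederer, \emph{The Bernstein--Orlicz norm and deviation
inequalities}, arXiv:1111.2450, 2011.

\bibitem{vdVW}
A.~W. van der Vaart and J.~A. Wellner, \emph{Weak convergence and empirical
processes}, Springer, New York, 1996.

\bibitem{versh}
R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press,
Cambridge, 2018.

\end{thebibliography}

\end{document}
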